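# Removing the Fixed-Point Layer from a Single-Layer Self-Attention Model: A Factorial Width Lower Bound for Swap Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Park and Ozdaglar (2026) show that $d$ heads of linear self-attention, followed by a fixed-point layer, can run the Blum–Mansour algorithm on $d$ actions. They note that the known way to replace this layer by a linear map has size $d^{d-1}$. We prove that this size is essentially optimal. Consider linear attention on the same tokens, followed by one softmax over $N$ logits and a linear readout. If $N\le d!/d^7$, every fixed choice of weights has swap regret $\Omega(T)$, however the stepsize $k\le 1$ and the readout are tuned to the horizon $T$. The least width that permits no swap regret is therefore $d^{(1-o(1))d}$, whereas width $d$ suffices for no external regret. If the weights may vary with $T$ at the usual scale $1/\sqrt T$, the same width is needed for swap regret $O(\sqrt T)$. We also show that $(1-o(1))d$ heads of width $d$ are necessary under every positive multilinear aggregation rule, a class that includes the fixed-point layer.

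## 1 Introduction

Language-model agents are increasingly asked to make repeated decisions alongside other agents. Regret measures how well they do so, and the type of regret determines the equilibrium guarantee. External regret corresponds to coarse correlated equilibrium, and swap regret to correlated equilibrium. It therefore matters which architectures can control which type of regret.

Park et al. (2025) proposed training attention models directly on a regret loss. Park and Ozdaglar (2026) studied this loss on the simplex and identified two stationary points. With one head and a softmax output, the model runs smoothed fictitious play. With $d$ heads and a layer that computes a stationary distribution, it runs the algorithm of Blum and Mansour (2007).

The fixed-point layer is not a standard Transformer component, and Park and Ozdaglar devote a remark to why they use it. They observe that Anagnostides et al. (2022) replace it by a linear map, but with $d^{d-1}$ parameters. This gives the cost of one construction and leaves room for training to find a much smaller one. A small model would not have to imitate any known algorithm. Its tokens contain its own past policies, so it might also spread a computation over many rounds. We know of no earlier lower bound on its width beyond the trivial bound $d$.

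We show that no small construction with fixed weights and a tunable stepsize exists. Our first result is that a softmax with a linear readout needs more than $d!/d^7$ logits to have sublinear swap regret (Theorem 1). Our second concerns the architecture of Park and Ozdaglar itself. Its number of heads cannot be reduced below $d-O(d/\log d)$, even if the fixed point is replaced by another positive multilinear rule (Theorem 2). Both results concern what the model can represent, so they hold for every training loss and training distribution. Table 1 compares them with earlier work, and Appendix D discusses related lower bounds.

**Notation.** We write $[d]=\{1,\dots,d\}$, $\Delta(S)$ for the simplex on a finite set $S$, and $e_i$ for a standard basis vector. The relation $f\asymp g$ means that $f/g$ stays between two positive constants. Throughout, $d\ge2$.

## 2 Preliminaries

### 2.1 Learning Environment and Swap Regret

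In round $t\in[T]$ the learner chooses $\pi_t\in\Delta([d])$ and then observes $\ell_t\in[0,1]^d$. For $i\ne j$, the *pairwise regrets* are

$$r_t(i,j)=\pi_{t,i}(\ell_{t,i}-\ell_{t,j}),\qquad R_t(i,j)=\sum_{s\le t}r_s(i,j).$$

The swap regret is $\sum_i\max\{0,\max_{j\ne i}R_T(i,j)\}$. Our lower bounds also hold for any larger range of losses.

### 2.2 Linear Self-Attention with a Linear Readout

We use the tokens and attention layer of Park and Ozdaglar (2026). The token of round $t$ is $X_t=\ell_t\otimes\pi_t\in\mathbb R^{d^2}$, with entries $X_t(i,j)=\pi_{t,i}\ell_{t,j}$. A model of *width* $N$ computes

$$
\begin{aligned}
z_t&=\sum_{s<t}\big(VX_sX_s^\top a+(V+v_ca^\top)X_s+v_c\big)=\sum_{s<t}(1+a^\top X_s)(VX_s+v_c),\\
\pi_t&=W\operatorname{Softmax}(b+kz_t).
\end{aligned}\tag{1}
$$

The *weights* $\phi=(V,a,v_c,b)$ are arbitrary, with $V\in\mathbb R^{N\times d^2}$, $a\in\mathbb R^{d^2}$ and $v_c,b\in\mathbb R^N$. The *stepsize* is $k\in(0,1]$. The *readout* $W$ is any linear map from $\Delta([N])$ to $\Delta([d])$, that is, any column-stochastic matrix. The stationary points of Park and Ozdaglar likewise consist of fixed weights multiplied by a horizon-dependent stepsize.

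When $a=0$, model (1) is multiplicative weights over $N$ experts. Each expert recommends a fixed policy and is scored by an affine function of $\ell_t\otimes\pi_t$.

Let $\mathrm{SR}_T(\phi,k,W)$ be the largest swap regret of (1) over all loss sequences of length $T$. Padding with zero losses shows that $\mathrm{SR}_T$ is nondecreasing in $T$ and that

$$R_t(i,j)\le \mathrm{SR}_T(\phi,k,W)\qquad\text{for all }t\le T,\ i\ne j.\tag{2}$$

| | Softmax layer | Output operation | Worst-case regret |
|---|---|---|---|
| Park and Ozdaglar (2026) | $d$ logits | none | external, $O(\sqrt T)$ |
| Park and Ozdaglar (2026) | $d$ heads of width $d$ | fixed point | swap, $O(\sqrt T)$ |
| Anagnostides et al. (2022) | $d^{d-1}$ logits | linear | swap, $O(\sqrt T)$ |
| **Theorem 1** | at most $d!/d^7$ logits | any linear | swap, $\Omega(T)$ |
| **Theorem 2** | at most $d-d/\ln d-7$ heads of width $d$ | any positive multilinear | swap, $\Omega(T)$ |

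*Table 1: Known constructions (top) and our lower bounds (bottom), for fixed $d$ and fixed weights.*

## 3 Necessity of Factorial Width without the Fixed-Point Layer

Our main result requires no symmetry or sparsity of the weights, and no potential function for the learner.

**Theorem 1.** *Let $N\le d!/d^7$. For every choice of weights $\phi$ of width $N$ there is $c(\phi)>0$ such that*

$$\mathrm{SR}_T(\phi,k,W)\ge c(\phi)\,T$$

*for every horizon $T$, every stepsize $k\in(0,1]$ and every readout $W$.*

For example, with $30$ actions the fixed-point architecture uses $900$ logits, while (1) needs more than $10^{22}$.

**Proof structure for Theorem 1.** Suppose the swap regret is sublinear. The first part of the proof is combinatorial. Given a Hamiltonian cycle on the actions, the adversary can keep the pairwise regrets near zero on the cycle and on one extra edge, while making all others very negative. Only some logits, the *survivors*, then carry mass. An edge of the cycle is *free* for a survivor if no other survivor has a smaller coefficient on that edge's regret. A survivor with at most two free edges identifies the cycle up to $d^5$ possibilities. A narrow model therefore has a cycle on which every survivor has at least three free edges.

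The second part is analytic. Since the softmax ignores common shifts, we may take the survivors' coefficients to be nonnegative, and zero on free edges. The growth of the largest logit is then bounded by the regret. The adversary maximizes this logit plus $\theta\langle q,x\rangle$, where $x$ collects the regrets that were kept near zero, $q$ is generic and $\theta$ is small.

At a maximizer, the first-order condition makes the policy proportional to $1/q_j$ on the actions $j$ whose outgoing edges are free for the leading logit. As $\theta\to0$, the second-order condition makes the derivative of these proportions have rank at most one. Three free edges give two ratios, so a generic point of the plane would be a critical value of a smooth map. This contradicts Sard's theorem. The full proof is in Appendix A.

The bound carries over to a finite game. Let the opponent choose $y\in\{0,1\}^d$, and let action $i$ lose $y_i$. Every $\ell\in[0,1]^d$ is then the expected loss vector against some mixed strategy.

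**Corollary 1.** *Suppose one player in this game uses a model from Theorem 1. For every $T$, the opponent can play so that the time-averaged joint play is not an $\epsilon$-correlated equilibrium for any $\epsilon<c(\phi)$.*

### 3.1 Weights that vary with the horizon

Training may return different weights for different horizons. If $\phi$ is stored with a fixed number of bits, it takes finitely many values, so Theorem 1 holds with a single constant. For real weights at the usual scale, we rule out the square-root rate.

**Proposition 1.** *Let $N\le d!/d^7$ and let $\Phi$ be a bounded set of weights of width $N$. Then*

$$\lim_{T\to\infty}\ \inf_{\phi\in\Phi,\ W}\ \frac{\mathrm{SR}_T(\phi,T^{-1/2},W)}{\sqrt T}=\infty .$$

*Proof.* Otherwise, along a sequence $T\to\infty$ with $k=T^{-1/2}$, we have $\mathrm{SR}_T(\phi_T,k,W_T)\le C\sqrt T$ and $\phi_T\to\phi$. Fix $L>C/c(\phi)$ and put $T'=\lceil L\sqrt T\rceil$, which is eventually at most $T$.

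Run the models $(\phi_T,k,W_T)$ and $(\phi,k,W_T)$ on the same losses. Let $\Delta_t$ be the distance between their logit vectors $b+kz_t$. The tokens are bounded and Lipschitz in the logits, uniformly in the readout. Hence $\Delta_1=o(1)$ and $\Delta_{t+1}\le(1+C'k)\Delta_t+o(k)$. Since $kT'$ is bounded, the policies differ by $o(1)$, uniformly over $t\le T'$ and over loss sequences. Theorem 1 gives

$$C\sqrt T\ge \mathrm{SR}_{T'}(\phi_T,k,W_T)\ge (c(\phi)-o(1))L\sqrt T,$$

a contradiction. ∎

## 4 Near-Optimality of the Tree Construction and of $d$ Heads

We first recall the matching upper bound. It is the algorithm of Stoltz and Lugosi (2005), in the form found by Anagnostides et al. (2022).

**Tree construction.** Take one logit for each of the $d^{d-1}$ rooted spanning trees $\mathcal T$ on $[d]$, with edges directed toward the root. Set $b=0$ and $z_{t,\mathcal T}=\sum_{(i,j)\in\mathcal T}R_{t-1}(i,j)$. Let $W$ send each tree to its root. This is a model of the form (1).

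**Fact 1.** *For $T\ge4\ln d$ and $k=2\sqrt{\ln d/T}$, the tree construction has swap regret at most $2d\sqrt{T\ln d}$.*

Appendix C recalls the proof. Let $N^\star(d)$ be the least width at which some fixed weights, with suitable stepsizes and readouts, have swap regret $o(T)$.

**Corollary 2.** *We have $d!/d^7<N^\star(d)\le d^{d-1}$. In particular, $\ln N^\star(d)=d\ln d-O(d)$.*

We now turn to multi-head models. Consider $H$ heads $p_{j,t}=\operatorname{Softmax}(kz^{(j)}_t)\in\Delta([m])$. Each $z^{(j)}_t$ is as in (1), with its own $V^{(j)},v_c^{(j)}$ and a common $a$. A *positive multilinear aggregator* outputs

$$\pi_t\ \propto\sum_{f:[H]\to[m]}w_f\prod_{j=1}^Hp_{j,t}(f(j)),\tag{3}$$

where the vectors $w_f\in\mathbb R^d_{\ge0}$ are fixed and not all zero.

This class contains averages and normalized products of the heads. It also contains the fixed-point layer. To see this, take $H=m=d$, and set $w_f(i)=1$ if every action reaches $i$ under iteration of $f$, and $w_f(i)=0$ otherwise. By the Markov chain tree theorem (Appendix C), (3) is then the stationary distribution of the matrix with columns $p_{1,t},\dots,p_{d,t}$.

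**Theorem 2.** *Fix $H$ heads of width $m$ and a positive multilinear aggregator. If $m^H\le d!/d^7$, there is $c>0$ such that the worst-case swap regret is at least $cT$ for all $T$ and all $k\in(0,1]$. In particular, for $m=d$, sublinear swap regret requires*

$$H>d-\frac{d}{\ln d}-7 .$$

*Proof.* For each $f$ with $w_f\ne0$, define a logit $z_{t,f}=\sum_jz^{(j)}_{t,f(j)}$, a bias $b_f=\ln\|w_f\|_1$ and a readout column $w_f/\|w_f\|_1$. The normalizing constants of the heads cancel in (3). The model therefore has the form (1) with width at most $m^H$, and Theorem 1 applies. The last claim follows from $d!\ge(d/e)^d$. ∎

## 5 Conclusion

With a softmax and a linear readout, no external regret needs only $d$ logits, while no swap regret needs $d^{(1-o(1))d}$. The fixed-point layer achieves the latter guarantee with $d^2$ logits. Its $d$ heads are asymptotically the fewest possible among positive multilinear aggregators.

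The constant $c(\phi)$ comes from a compactness argument. It is not explicit, and we have not shown that it is uniform in $\phi$. For bounded real weights whose ratios change with $T$, Proposition 1 excludes regret $O(\sqrt T)$ but not regret $o(T)$. Corollary 1 concerns an adversarial opponent and makes no claim about self-play.

Three questions remain. The first is whether $c$ can depend on $d$ alone. The second is the exact value of $N^\star(d)$, for which our bounds differ by a factor of at most $d^6e^d$. The third is how much width a second attention layer saves.

## References

- I. Anagnostides, C. Daskalakis, G. Farina, M. Fishelson, N. Golowich and T. Sandholm (2022). Near-optimal no-regret learning for correlated equilibria in multi-player general-sum games. *STOC*. arXiv:2111.06008.
- V. Anantharam and P. Tsoucas (1989). A proof of the Markov chain tree theorem. *Statistics & Probability Letters* 8.
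- A. Blum and Y. Mansour (2007). From external to internal regret. *JMLR* 8.
- Y. Dagan, C. Daskalakis, M. Fishelson and N. Golowich (2023). From external to swap regret 2.0: An efficient reduction and oblivious adversary for large action spaces. arXiv:2310.19786.
- C. Dann, Y. Mansour, M. Mohri, J. Schneider and B. Sivan (2024). Rate-preserving reductions for Blackwell approachability. arXiv:2406.07585.
- I. Ekeland (1974). On the variational principle. *J. Math. Anal. Appl.* 47.
- B. S. Goh (1966). Necessary conditions for singular extremals involving multiple control variables. *SIAM J. Control* 4.
- E. Hazan and S. Kale (2007). Computational equivalence of fixed points and no regret algorithms, and convergence to equilibria. *NIPS*.
- D. Hsu (2026). Lower bounds for one-layer transformers that compute parity. arXiv:2605.12171.
- M. Jerrum and M. Snir (1982). Some exact complexity results for straight-line computations over semirings. *J. ACM* 29.
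- C. Park, X. Liu, A. Ozdaglar and K. Zhang (2025). Do LLM agents have regret? A case study in online learning and games. *ICLR*. arXiv:2403.16843.
- C. Park and A. Ozdaglar (2026). Training with (swap) regret loss in a single-layer self-attention model: A case study on the probability simplex. arXiv:2607.23333.
- B. Peng and A. Rubinstein (2023). Fast swap regret minimization and applications to approximate correlated equilibria. arXiv:2310.19647.
- R. Rajaraman, R. Sundaram and A. Tesfaye (2026). The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046.
- A. Sard (1942). The measure of the critical values of differentiable maps. *Bull. AMS* 48.
- G. Stoltz and G. Lugosi (2005). Internal regret in on-line portfolio selection. *Machine Learning* 59.

## A Proof of Theorem 1

The hypothesis $1\le N\le d!/d^7$ forces $d\ge11$. Fix $\phi$ and suppose the theorem fails. Then there is a sequence of triples $(T,k,W)$ along which

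$$\varepsilon:=\mathrm{SR}_T(\phi,k,W)/T\to0 .$$

In Sections A.1–A.3, limits refer to this sequence, and we discard finitely many of its terms when needed. Constants may depend on $\phi$. Passing to a subsequence, we assume $W\to\overline W$.

Since $\|kz_t\|_\infty\le CkT$, we have $\pi_{t,i}\ge e^{-2CkT}\pi_{1,i}$. Choose $i$ with $\pi_{1,i}\ge1/d$ and use the constant loss $e_i$. This gives $\varepsilon\ge e^{-2CkT}/d$, so $\varepsilon>0$ and $kT\to\infty$. Put $\sigma=\max\{\varepsilon^{1/2},(kT)^{-1/2}\}$ and $h=k\sigma$. Then

$$\sigma\to0,\qquad \varepsilon/\sigma\to0,\qquad h\to0,\qquad hT\to\infty .$$

All losses below lie in $[0,\sigma]^d$.

Extend $r_t$ and $R_t$ to the diagonal by $r_t(i,i)=-\pi_{t,i}\ell_{t,i}$. Let $V_n(i,j)$ be the entries of row $n$ of $V$. Define $A_n(i,j)=-V_n(i,j)$ for $i\ne j$, and $A_n(i,i)=-\sum_jV_n(i,j)$. Then $(VX_t)_n=\langle A_n,r_t\rangle$. Writing $v_n$ for the entries of $v_c$, we obtain

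$$z_{t,n}=v_n\sum_{s<t}\beta_s+\Big\langle A_n,\sum_{s<t}\beta_sr_s\Big\rangle,\qquad \beta_s:=1+a^\top X_s=1+O(\sigma).\tag{4}$$

### A.1 Choice of the cycle

A *tour* is an ordering $\rho=(\rho_1,\dots,\rho_d)$ of $[d]$ with $\rho_1=1$ and $\rho_d=d$. Its edge set is

$$E=\{(\rho_m,\rho_{m+1}):m<d\}\cup\{(d,1),(1,d)\}.$$

For $m\in[d]$, *list $m$* consists of the $d$ pairs $(\rho_m,j)$. Here $j$ runs first through $\rho_m,\rho_1,\dots,\rho_{m-1}$ and then through the remaining actions in increasing order. The list depends only on $\rho_1,\dots,\rho_m$.

We eliminate logits as follows. Start from $S_0=\arg\max_nv_n$ and read lists $1,\dots,d$ in order, skipping the pairs in $E$. At each other pair $e$, keep only those remaining $n$ that minimize $A_n(e)$. The final set $S$ is the set of *survivors*. A position $m\in\{2,\dots,d-1\}$ is *free* for $n\in S$ if $n$ minimizes $A_n(\rho_m,\rho_{m+1})$ over $S$.

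**Lemma 1.** *For some tour, every survivor has at least three free positions.*

*Proof.* Suppose each tour has a survivor $n$ with at most two free positions. Record $n$, the action $\rho_2$, and two pairs $(m,\rho_{m+1})$ whose positions include all the free ones. There are at most $Nd^5<(d-2)!$ records and exactly $(d-2)!$ tours. We reach a contradiction by recovering the tour from its record.

Suppose $\rho_1,\dots,\rho_m$ are known, where $2\le m\le d-1$. If position $m$ is recorded, we know $\rho_{m+1}$. Otherwise it is not free. The known actions determine the elimination through list $m-1$. Continue through list $m$ without skipping any pair.

Before the pair $e=(\rho_m,\rho_{m+1})$, this run agrees with the true elimination, so the remaining set contains $S$, and in particular $n$. At $e$, the index $n$ is removed, because another member of $S$ has a smaller coefficient. Thus $e$ is the pair at which $n$ is removed, which determines $\rho_{m+1}$. ∎

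Fix such a tour and rename the actions so that $\rho_m=m$. List $m$ now begins with $(m,m),(m,1),\dots,(m,m-1)$.

### A.2 Reduction to the survivors

Let $\operatorname{pos}(m,j)\in[d]$ be the position of $(m,j)$ in list $m$. For $\mu\in(0,1/2)$ define

$$M(m,j)=\begin{cases}0,&(m,j)\in E,\\-\mu^{dm+\operatorname{pos}(m,j)},&\text{otherwise.}\end{cases}$$

The exponents strictly increase along the concatenated lists. We may therefore fix $\mu$ so small that $S$ is exactly the set of maximizers of $\langle A_n,M\rangle$ over $S_0$.

**Lemma 2.** *There is a sequence of $t_0$ losses in $[0,\sigma]^d$, with $t_0\asymp T$ and $t_0\le T/2$, after which $R_{t_0}=\sigma T(M+o(1))$.*

*Proof.* We use $d$ phases, with phase $m$ lasting $\lfloor\mu^{dm}T\rfloor$ rounds. Let $M^{<m}$ be $M$ with rows $m,\dots,d$ set to zero. We show by induction that at the start of phase $m$, the matrix $R/(\sigma T)$ is entrywise within some $\xi\to0$ of $M^{<m}$. This holds for $m=1$.

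Put $\delta=(\xi+\varepsilon/\sigma)^{1/2}$, so that $\delta\to0$. Throughout phase $m$ use the loss

$$\ell_j=\sigma\cdot\begin{cases}\mu-\delta,&j=m,\\ \mu,&(m,j)\in E,\\ \mu+\mu^{\operatorname{pos}(m,j)},&\text{otherwise.}\end{cases}$$

For each $i\ne m$, choose a comparison action $j(i)$ as follows:

- if $i>m$, take $j(i)=m$;
- if $i<m$ and $(m,i)\ne(d,1)$, take $j(i)=i+1$;
- if $(m,i)=(d,1)$, take $j(i)=d$.

In every case $M^{<m}(i,j(i))=0$. The third case is the reason $E$ contains $(1,d)$.

In every case we also have $\ell_i-\ell_{j(i)}\ge\sigma\delta$. This is immediate when $j(i)=m$. Otherwise the difference is $\sigma(\mu^{i+1}-\mu^{i+2})$, which eventually exceeds $\sigma\delta$. By (2),

$$\sigma\delta\sum_{t\in\text{phase }m}\pi_{t,i}\le\varepsilon T+\xi\sigma T=\sigma\delta^2T .$$

Each $i\ne m$ therefore receives total mass $o(T)$ during the phase, and $m$ receives $(\mu^{dm}+o(1))T$. Row $m$ of $R/(\sigma T)$ changes by row $m$ of $M$ plus $o(1)$, and the other rows change by $o(1)$. This completes the induction. The total length is of order $T$ and at most $T/2$. ∎

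Fix this prefix. A *continuation* is a sequence of at most $\tau=\lfloor\gamma T\rfloor$ further losses in $[0,\sigma]^d$, where $\gamma\in(0,1/2)$ is a small constant.

Index $E$ by $\{0,1,\dots,d\}$. Index $0$ stands for $(1,d)$, index $m$ for $(m,m+1)$ when $1\le m<d$, and index $d$ for $(d,1)$. The *state* of a continuation is

$$x=k\sum_{s>t_0}\beta_s\,r_s|_E\in\mathbb R^{d+1}.$$

For $n\in S$, let $\alpha_n$ be $A_n|_E$ plus a vector that does not depend on $n$. We choose this vector so that $\min_{n\in S}\alpha_{n,m}$ equals $0$ for $2\le m\le d-1$ and equals $1$ for $m\in\{0,1,d\}$. By Lemma 1,

$$\alpha_n\ge0,\qquad J_n:=\{m:\alpha_{n,m}=0\}\subseteq\{2,\dots,d-1\},\qquad |J_n|\ge3.\tag{5}$$

From now on, $\overline W$ is restricted to the columns in $S$.

**Lemma 3.** *If $\gamma$ is small enough, there are offsets $(\tilde b_n)_{n\in S}$, depending on $(T,k,W)$ but not on the continuation, such that the following hold uniformly over continuations.*

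*(a) The next policy is $\overline W\operatorname{Softmax}\big((\tilde b_n+\langle\alpha_n,x\rangle)_{n\in S}\big)+o(1)$.*

*(b) $\max_mx_m\le o(hT)$.*

*Proof.* By Lemma 2, the sum $\sum_s\beta_sr_s$ in (4) equals $\sigma T(M+O(\gamma)+o(1))$. Also $\sum_s\beta_s\asymp T$. A logit outside $S_0$ therefore trails every survivor by $\Omega(kT)-O(hT)$. For small $\gamma$, a logit in $S_0\setminus S$ trails every survivor by $\Omega(hT)$. Both gaps tend to infinity, so the mass outside $S$ is $o(1)$.

All survivors have the same $v_n$ and the same coefficients outside $E$. Up to a common shift, their logits are thus $\tilde b_n+\langle\alpha_n,x\rangle$, where $\tilde b_n$ is the logit at the end of the prefix. This proves (a).

Since $M$ vanishes on $E$, Lemma 2 and (2) give $x_m\le k\varepsilon T+o(hT)+O(k\sigma^2T)=o(hT)$. This proves (b). ∎

### A.3 The limiting control system

For $p\in\Delta(S)$ and $x\in\mathbb R^{d+1}$, define

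$$p[x]_n=\frac{p_ne^{\langle\alpha_n,x\rangle}}{\sum_{n'}p_{n'}e^{\langle\alpha_{n'},x\rangle}},\qquad \pi^p(x)=\overline W\,p[x],\qquad \Psi^p(x)=\ln\max_np_ne^{\langle\alpha_n,x\rangle}.$$

Note that $p[x][y]=p[x+y]$. A *control* is a vector $u\in\mathbb R^d$ with $\sum_mu_m=0$. It defines a vector field $F^p_u$ by

$$F^p_u(x)_m=\pi^p_m(x)\,u_m\quad(m\in[d]),\qquad F^p_u(x)_0=-\pi^p_1(x)\,u_d .$$

A *path from $p$* is a solution of $\dot x=F^p_{u(s)}(x)$, $x(0)=0$, with piecewise constant controls. For each control, the field is bounded and Lipschitz in $x$ uniformly in $p$, and it is continuous in $p$. Paths therefore exist for all time and depend continuously on $p$.

For $g\in\mathbb R^{d+1}$, call $p$ *$g$-extremal* if

$$\Psi^p(x)+\langle g,x\rangle\le\Psi^p(0)\quad\text{at every point }x\text{ of every path from }p.\tag{6}$$

Let $\mathcal P$ be the set of subsequential limits of $\operatorname{Softmax}((\tilde b_n+\langle\alpha_n,x\rangle)_{n\in S})$, where $x\in\mathbb R^{d+1}$ may vary arbitrarily along the sequence. By a diagonal argument, $\mathcal P$ is closed. The next two lemmas are proved in Appendix B.

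**Lemma 4 (Generic coefficients).** *After passing to a subsequence of the triples $(T,k,W)$, there is $q\in[1,2]^{d+1}$ with the following properties.*

*(a) For all $n,n'\in S$, the vector $(\alpha_{n',j}/q_j)_{j\in J_n}$ is zero or nonconstant.*

*(b) Let $p\in\mathcal P$, and let $i,j,l\in[d]$ be distinct with $q_i\pi^p_i(0)=q_j\pi^p_j(0)=q_l\pi^p_l(0)>0$. Then the gradients at $0$ of $q_j\pi^p_j-q_i\pi^p_i$ and $q_l\pi^p_l-q_i\pi^p_i$ are linearly independent.*

**Lemma 5.** *If $p$ is $0$-extremal, $2\le j\le d-1$ and $\pi^p_j(0)>0$, then $\alpha_{n,j}=0$ whenever $p_n>0$.*

We work along the subsequence of Lemma 4. Sublinear regret now produces extremal points.

**Lemma 6.** *For every $g\ge0$, the set $\mathcal P$ contains a $g$-extremal point.*

*Proof.* Let $\psi(x)=\max_n(\tilde b_n+\langle\alpha_n,x\rangle)+\langle g,x\rangle$. Since $\alpha_n\ge0$ and $g\ge0$, Lemma 3(b) gives positive numbers $\lambda\to0$ such that every continuation satisfies

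$$\psi(x)-\psi(0)\le\lambda h\tau/2 .$$

Among all continuations, choose one that maximizes $\psi(x)-\lambda h\cdot(\text{length})$. It exists by compactness. Comparison with the empty continuation shows that its length is at most $\tau/2$. Let $x^*$ be its state, and pass to a subsequence along which $\operatorname{Softmax}((\tilde b_n+\langle\alpha_n,x^*\rangle)_n)$ converges to some $p\in\mathcal P$.

Take a path from $p$ with endpoint $y$. After slowing it down, we can write its controls as $u_m(s)=\ell_m(s)-\ell_{m+1}(s)$, with $\ell(s)\in[0,1]^d$ and $\ell_{d+1}=\ell_1$. Let $L$ be its duration. Append the losses $\sigma\ell(sh)$ for $s=0,\dots,\lfloor L/h\rfloor-1$. The result is still a continuation, because $h\tau\to\infty$.

By Lemma 3(a), each appended round changes the state by $h(F^p_u(x-x^*)+o(1))$. This is an Euler scheme whose step and error tend to zero, so the final state is $x^*+y+o(1)$. Maximality gives

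$$\psi(x^*+y+o(1))-\psi(x^*)\le\lambda L\to0 .$$

The left side converges to $\Psi^p(y)-\Psi^p(0)+\langle g,y\rangle$, which proves (6). ∎

### A.4 The contradiction

For $\theta>0$, let $p^\theta\in\mathcal P$ be $\theta q$-extremal. Choose a sequence $\theta\downarrow0$ along which $p^\theta\to p^0\in\mathcal P$ and one index $n_*$ always maximizes $p^\theta_n$. Limits now refer to this sequence. Write

$$J=J_{n_*},\qquad w=\alpha_{n_*}+\theta q,\qquad \pi=\pi^{p^\theta},\qquad F_u=F_u^{p^\theta}.$$

Keeping only the term $n_*$ on the left of (6) gives

$$\langle w,x\rangle\le0\quad\text{along every path from }p^\theta.\tag{7}$$

**(i) The first-order condition.** Applying (7) to the controls $\pm u$ for a short time gives $\langle w,F_u(0)\rangle=0$ for every control $u$. Hence, for some $\kappa$,

$$w_1\pi_1(0)=\dots=w_{d-1}\pi_{d-1}(0)=w_d\pi_d(0)-w_0\pi_1(0)=\kappa .$$

We have $w_j=\theta q_j$ on $J$ and $w_m\asymp1$ off $J$. Since $\pi(0)$ sums to one, $\kappa\asymp\theta$. With $K=(\sum_{j\in J}1/q_j)^{-1}$, it follows that

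$$\pi_j(0)=K/q_j+O(\theta)\quad(j\in J),\qquad \pi_m(0)\asymp\theta\quad(m\in[d]\setminus J).\tag{8}$$

**(ii) Logits that depend on $J$ have exponentially small mass.** Let $\omega(p)$ be the total mass that $p$ gives to the indices $n$ with $\alpha_n|_J\ne0$. We claim that, for some $c_1>0$,

$$\omega(p^\theta)=O\big(e^{-c_1/\sqrt\theta}\big).\tag{9}$$

Call a path from $p^\theta$ *short* if its duration is at most $\theta^{-1/2}$ and its controls are supported on $J$ with $\|u\|_\infty\le1$. On a short path only the coordinates in $J$ move. Thus

$$\langle\alpha_{n_*},x\rangle=0,\qquad |\theta\langle q,x\rangle|\le2d\sqrt\theta.\tag{10}$$

Let $x$ lie on a short path, and put $p'=p^\theta[x]$. If $y$ lies on a path from $p'$, then $x+y$ lies on a path from $p^\theta$. By (10), $\Psi^{p^\theta}(x)\ge\Psi^{p^\theta}(0)$. So (6) and (10) give

$$\Psi^{p'}(y)-\Psi^{p'}(0)=\Psi^{p^\theta}(x+y)-\Psi^{p^\theta}(x)\le2d\sqrt\theta-\theta\langle q,y\rangle .$$

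By continuous dependence on the starting point, every limit of such points $p'$ as $\theta\to0$ is $0$-extremal. Taking $x=0$, we see that $p^0$ is $0$-extremal. Lemma 5 and (8) then give $\omega(p^\theta)\to\omega(p^0)=0$.

Next we show that $\omega(p^\theta[x])\to0$ uniformly over short paths. If not, the intermediate value theorem gives a constant $\omega_0\in(0,1/2)$ and, along a subsequence, points $x^\theta$ on short paths with $\omega(p^\theta[x^\theta])=\omega_0$. The masses of the indices with $\alpha_n|_J=0$ keep their mutual ratios along a short path. Each of these masses is therefore at least half of its initial value at $x^\theta$, and

$$\pi_j(x^\theta)\ge\tfrac12\big(\pi_j(0)-\omega(p^\theta)\big)\qquad(j\in J).$$

By (8), any limit point of $p^\theta[x^\theta]$ has a policy that is positive on $J$. It is also $0$-extremal and has $\omega=\omega_0>0$. This contradicts Lemma 5.

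Uniform convergence and the constant ratios imply $\pi_j(x)=K/q_j+o(1)$ for $j\in J$, uniformly over short paths. Fix $n$ with $\alpha_n|_J\ne0$. By Lemma 4(a), there are $i,j\in J$ with $\alpha_{n,i}/q_i>\alpha_{n,j}/q_j$. Apply the control $e_i-e_j$ for time $\theta^{-1/2}$. Along this path $\langle\alpha_n,x\rangle$ grows at a rate of at least some constant $c_1>0$. By (6) and (10),

$$\ln p^\theta_n+c_1\theta^{-1/2}-2d\sqrt\theta\le0 .$$

There are finitely many indices $n$, so (9) follows.

Since $\partial_jp[x]_n=p[x]_n(\alpha_{n,j}-\sum_{n'}p[x]_{n'}\alpha_{n',j})$, we also have

$$\|\partial_j\pi(0)\|_1=O(\omega(p^\theta))\qquad(j\in J).\tag{11}$$

**(iii) The second-order condition.** For controls $u,u'$, let $B(u,u')$ be the derivative of $x\mapsto\langle w,F_u(x)\rangle$ at $0$ in the direction $F_{u'}(0)$. Fix $\theta$ and take small real numbers $s,t$. Apply the control $su'$ for unit time and then $tu$ for unit time. The linear terms vanish by (i), so the endpoint satisfies

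$$\langle w,x\rangle=\tfrac12s^2B(u',u')+st\,B(u,u')+\tfrac12t^2B(u,u)+O(|s|^3+|t|^3).$$

By (7), this quadratic form is negative semidefinite. Hence

$$B(u,u')^2\le B(u,u)\,B(u',u').\tag{12}$$

Take distinct $i,j\in J$ and $m\in[d]\setminus J$. Put $u=e_j-e_i$, $u'=e_m-e_i$ and $D=q_j\pi_j-q_i\pi_i$. Then $\langle w,F_u\rangle=\theta D$, and $F_u$ is supported on $J$. So (11) gives $B(u,u)=O(\omega(p^\theta))$, while $B(u',u')=O(1)$. By (12) and (9),

$$\big\langle\nabla D(0),\,F_{u'}(0)/\theta\big\rangle=O\big(\theta^{-2}\sqrt{\omega(p^\theta)}\big)\to0 .\tag{13}$$

Here

$$F_{u'}(0)=\pi_m(0)e_m-\pi_i(0)e_i-\mathbf 1\{m=d\}\,\pi_1(0)e_0 .$$

The $e_i$ term contributes $o(1)$ to (13), by (9) and (11). By (8), we may pass to a subsequence with $\pi_m(0)/\theta\to\zeta_m>0$ for every $m\in[d]\setminus J$.

Let $D^0=q_j\pi^{p^0}_j-q_i\pi^{p^0}_i$. Taking limits in (11) and (13) gives

$$\partial_mD^0(0)=0\quad(1\le m\le d-1),\qquad \zeta_d\,\partial_dD^0(0)=\zeta_1\,\partial_0D^0(0).$$

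Thus, for all distinct $i,j\in J$, the gradient $\nabla D^0(0)$ is a multiple of the same vector $\zeta_de_0+\zeta_1e_d$.

**Conclusion.** By (5), $J$ contains three distinct indices $i,j,l$. By (8),

$$q_i\pi^{p^0}_i(0)=q_j\pi^{p^0}_j(0)=q_l\pi^{p^0}_l(0)=K>0 .$$

Since $p^0\in\mathcal P$, Lemma 4(b) says that two of the gradients above are linearly independent. This contradiction proves Theorem 1. ∎

## B Deferred Lemmas

We use Sard's theorem (Sard, 1942) in the following form. If $G:\mathbb R^{d+1}\to\mathbb R^2$ is $C^\infty$, then the set of values $G(x)$ at points where the derivative has rank less than $2$ has Lebesgue measure zero.

*Proof of Lemma 4.* If (a) fails, some ratio $q_i/q_j$ with $i\ne j$ equals one of finitely many fixed numbers. So (a) holds for almost every $q$.

For (b), let $U\subseteq S$ be nonempty. Let $L_U\subseteq\mathbb R^U$ be spanned by the all-ones vector and the vectors $(\langle\alpha_n,x\rangle)_{n\in U}$ for $x\in\mathbb R^{d+1}$. Pass to a subsequence along which, for every $U$, the class of $\tilde b|_U$ in $\mathbb R^U/L_U$ either converges or tends to infinity.

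Suppose $p\in\mathcal P$ has support $U$. Along some further subsequence, the class of $\tilde b|_U$ converges to the class of $(\ln p_n)_{n\in U}$. By our choice, it then does so along the whole sequence. Hence any two points $p,p'\in\mathcal P$ with the same support satisfy $p'=p[x]$ for some $x$. For each support $U$ that occurs, choose one representative $p^U$.

For each representative, and each triple of distinct $i,j,l$ on which its policy is positive, consider the smooth map

$$G(x)=\Big(\pi^{p^U}_j(x)/\pi^{p^U}_i(x),\ \pi^{p^U}_l(x)/\pi^{p^U}_i(x)\Big).$$

There are finitely many such maps. By Sard's theorem, for almost every $q$, none of them has the corresponding point $(q_i/q_j,q_i/q_l)$ as a critical value. Fix such a $q$ that also satisfies (a).

Now let $p=p^U[x]$ satisfy the hypothesis of (b). Then $G(x)=(q_i/q_j,q_i/q_l)$, so the derivative of $G$ at $x$ has rank two. Its rows are

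$$\frac{\nabla(q_j\pi^p_j-q_i\pi^p_i)(0)}{q_j\pi^p_i(0)}\qquad\text{and}\qquad\frac{\nabla(q_l\pi^p_l-q_i\pi^p_i)(0)}{q_l\pi^p_i(0)},$$

which proves (b). ∎

*Proof of Lemma 5.* Let $n_0$ maximize $p_n$, and pick $i\in J_{n_0}$. By (6), $\langle\alpha_{n_0},x\rangle\le0$ along every path from $p$. The control $e_1-e_i$ then gives $\alpha_{n_0,1}\pi^p_1(0)\le0$. Since $\alpha_{n_0,1}\ge1$, we have $\pi^p_1(0)=0$. The support of $p[x]$ does not depend on $x$, so $\pi^p_1$ vanishes identically.

Now apply the control $e_j-e_1$ indefinitely. Only $x_j$ moves, with $\dot x_j=\pi^p_j(x)\ge0$. Each quantity $p_ne^{\alpha_{n,j}x_j}$ is nondecreasing, and by (6) it is at most $1$. Therefore $p[x]_n\ge p_n/N$, and so $\dot x_j\ge\pi^p_j(0)/N>0$. Hence $x_j\to\infty$. Since $p_ne^{\alpha_{n,j}x_j}$ stays bounded, $p_n>0$ implies $\alpha_{n,j}=0$. ∎

## C Proof of Fact 1

The Markov chain tree theorem (see Anantharam and Tsoucas, 1989) states the following. Given positive rates $Y(i,j)$ for $i\ne j$, let $\pi_i$ be proportional to the sum of $\prod_{e\in\mathcal T}Y(e)$ over the spanning trees $\mathcal T$ directed toward $i$. Then $\sum_{j\ne i}\pi_iY(i,j)=\sum_{j\ne i}\pi_jY(j,i)$ for every $i$.

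The tree construction plays this distribution with $Y(i,j)=e^{kR_{t-1}(i,j)}$. Consequently $\sum_{i\ne j}Y(i,j)r_t(i,j)=0$. Put $Z_t=\sum_{i\ne j}e^{kR_t(i,j)}$. Since $|r_t(i,j)|\le1$, Hoeffding's lemma gives $Z_t\le e^{k^2/2}Z_{t-1}$. As $Z_0\le d^2$,

$$R_T(i,j)\le\frac{2\ln d}{k}+\frac{kT}{2}=2\sqrt{T\ln d}.$$

Summing over $i$ proves the claim. ∎

## D Additional Background

### D.1 Literature Review

**Fixed points and swap regret.** The closest work is the tree construction of Anagnostides et al. (2022), whose size Theorem 1 shows to be nearly optimal. Hazan and Kale (2007) show that a no-regret learner can be used over many rounds to compute approximate fixed points. That reduction gives no superpolynomial bound here, since stationary distributions can be computed in polynomial time. Dann et al. (2024) show that swap regret is not linearly equivalent to an external-regret problem. Their notion of equivalence excludes reductions such as the tree construction, whose size is what we bound.

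**Other lower bounds.** Dagan et al. (2023) and Peng and Rubinstein (2023) bound the number of rounds that any learner needs to reach a given average swap regret. Our bound concerns a class of architectures and persists as $T\to\infty$. Jerrum and Snir (1982) prove an exponential lower bound on monotone circuits for the directed spanning-tree polynomial. Hsu (2026) and Rajaraman et al. (2026) bound the size of one-layer attention models that compute Boolean functions. In those three works the function to be computed is prescribed. A no-swap-regret model chooses its own function, and it has to perform well only on the histories that it generates.

**Techniques.** The penalized maximization in Lemma 6 is a standard variational device, in the spirit of Ekeland (1974). The first-order condition in Section A.4 is a local form of the link between regret and fixed points used by Hazan and Kale (2007). The two-control variation behind (12) is of the type used for singular optimal controls (Goh, 1966).
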